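# On Merging Linear Orders for Satisfiability: A Tight Factor-Two Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaspers, Papadimitriou, Sæther and Telle showed that #SAT and weighted MaxSAT are fixed-parameter tractable in $k$ when the formula comes with a $k$-interval ordering. They also showed how to merge an order of the variables and an order of the clauses into such an ordering with the smallest $k$. We determine how far this merging result extends.

For every fixed $k\ge1$, it is NP-hard to distinguish formulas for which three given orders merge into a $k$-interval ordering from formulas that have no $(2k-1)$-interval ordering at all. The gap is exact: for fixed $k$ and $w$, if a given partial order of width $w$ extends to a $k$-interval ordering, then a $2k$-interval extension can be found in polynomial time. For fixed $w$ and unbounded $k$ we obtain ratio $2+\varepsilon$.

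Exact merging is NP-hard already for one order of clauses and two orders of variables. It is polynomial for partial orders of width two. It is also polynomial when one side is linearly ordered and the other is unordered, which answers a question of Gaspers et al.

## 1 Introduction

Many encodings into satisfiability follow a time line, and algorithms can profit from this. Sæther, Telle and Vatshelle [11] solved #SAT and weighted MaxSAT in polynomial time when the variables and clauses are given in an *interval ordering*, the kind of ordering by which Hell and Huang [7] characterized interval bigraphs. Gaspers, Papadimitriou, Sæther and Telle [6] allowed up to $k$ faults in each clause, at the price of a factor $4^k$ in the running time. They called the resulting orderings *$k$-interval orderings*.

Their algorithm needs the ordering as input, and they proved two results about finding one. With no further information, deciding whether a $1$-interval ordering exists is NP-hard. If one linear order of the variables and one of the clauses are known, a greedy algorithm merges them optimally. Their first two open problems concern the ground between these results: what happens when only one side is ordered, and what happens when only a partial order is known? They expected the one-sided problem to be polynomial for $k=0$, but had doubts about minimizing $k$.

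We are not aware of later work on either problem. Vertex orderings that extend a partial order of bounded width have been studied for other objectives, such as setup scheduling [3] and Hamiltonian paths [1]. Bonnet's recent hardness result for pathwidth [2] rules out a constant-factor approximation of $k$ when no order is given (Observation 8). That argument needs unbounded $k$ and says nothing about merging a few orders.

We consider the following questions.

1. Suppose a formula is produced by a few parallel processes, each of which orders its own variables and clauses. Can these orders be merged optimally, or nearly so?
2. For which numbers and kinds of orders is exact merging tractable?
3. Is an order on one side enough?

Our answers are as follows. The lower bounds assume only $\mathrm P\ne\mathrm{NP}$.

1. Three orders already force a loss of a factor two. For every fixed $k\ge1$, even if they merge into a $k$-interval ordering, no polynomial algorithm can always find a $(2k-1)$-interval ordering (Theorem 5). For fixed $k$ and any partial order of bounded width, $2k$ can be reached. For unbounded $k$ the ratio is $2+\varepsilon$ (Theorem 6 and Corollary 7).
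2. Exact merging is polynomial if there are at most two orders, or if one order holds all the variables. It is NP-hard in every other case (Corollary 11).
3. Yes, for either side and for all $k$ (Theorem 10).

The table shows the cases in which no order mixes variables with clauses. The two sides behave differently.

| Variables | Clauses | Minimizing $k$ |
|---|---|---|
| one order | one order | polynomial [6] |
| one order | any partial order | polynomial |
| unordered | one order | polynomial |
| two orders | one order | NP-hard |
| two orders | two orders | ratio $2+\varepsilon$ is polynomial, ratio $2-\varepsilon$ is NP-hard |

### Definitions and Background

Signs of literals do not affect orderings, so we work with the incidence bigraph $G=(\mathtt{cla},\mathtt{var},E)$ and treat a clause as the set of its variables. There are $m$ clauses and $n$ variables, and $N=m+n$. An *ordering* is a linear order $<$ of $\mathtt{cla}\cup\mathtt{var}$.

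**Definition 1.** In an ordering, a variable $x\notin C$ is a *fault* of the clause $C$ if

1. $x'<x<C$ for some variable $x'\in C$ (*type 1*), or
2. $C'<C<x$ for some clause $C'\ni x$ (*type 2*).

The *cost* of the ordering is the largest number of faults of a clause. An ordering of cost at most $k$ is a *$k$-interval ordering*.

An *interval bigraph* is a bigraph whose vertices can be given intervals so that vertices on opposite sides are adjacent exactly when their intervals meet.

**Lemma 2** ([6, Lemma 7], based on [7]). *$G$ has a $k$-interval ordering if and only if it can be made an interval bigraph by adding at most $k$ edges at each clause.*

**Theorem 3** ([6, Theorem 9]). *With a $k$-interval ordering as part of the input, #SAT and weighted MaxSAT take time $O(m^3 4^k(m+n))$.*

An *extension* of a partial order $\prec$ on $\mathtt{cla}\cup\mathtt{var}$ is an ordering that contains it. We write $\mathrm{opt}(G,\prec)$ for the least cost of an extension, and $\mathrm{opt}(G)$ for the least cost of any ordering.

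The *width* of $\prec$ is the size of a largest antichain. A partial order of width $w$ can be partitioned into $w$ chains [4], and bipartite matching finds such a partition in polynomial time. *Merging $w$ orders* is the special case in which $\prec$ consists of $w$ disjoint chains that cover all vertices, with no relations between chains.

We use two other descriptions of faults. Given an ordering, assign to each vertex $v$ the interval $[\ell(v),r(v)]$, where $r(v)$ is the position of $v$, and $\ell(v)$ is the first position held by $v$ or a neighbor of $v$. For a clause $C$, define two counts:

- $s(C)$ counts the variables that precede $C$, occur in $C$, or occur in an earlier clause.
- $e(C)$ counts the variables that precede both $C$ and all variables of $C$.

**Observation 4.**
*(a) The intervals of a variable $x$ and a clause $C$ meet if and only if $x\in C$ or $x$ is a fault of $C$.*
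*(b) The clause $C$ has exactly $s(C)-e(C)-|C|$ faults.*

*Proof.* The intervals of two adjacent vertices share the position of the earlier one. Let $x\notin C$. If $x<C$, the intervals meet exactly when a variable of $C$ precedes $x$. If $C<x$, they meet exactly when a clause containing $x$ precedes $C$. This proves (a).

Every variable counted by $e(C)$ is counted by $s(C)$. Those counted only by $s(C)$ are the variables of $C$ and the faults of $C$. This proves (b). ∎

## 2 Partially Ordered Formulas

We study the following problem.

> **Problem:** Extension to minimum $k$-interval ordering
> **Input:** A bigraph $G=(\mathtt{cla},\mathtt{var},E)$ and a partial order $\prec$ on its vertices
> **Output:** An extension of $\prec$ of minimum cost

Our main result is a gap reduction, proved in Section 4.

**Theorem 5.** *Fix $k\ge1$. From a 3-CNF formula $\varphi$ one can compute in polynomial time a bigraph $G$ and a partition of its vertices into three linear orders, one of variables, one of clauses and one mixed, whose union $\prec$ satisfies*

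$$\mathrm{opt}(G,\prec)=\mathrm{opt}(G)=\begin{cases}k&\text{if }\varphi\text{ is satisfiable,}\\2k&\text{otherwise.}\end{cases}$$

Since the two optima agree, the gap persists if we forget any of the order relations. Splitting the mixed order gives it for two orders of variables and two orders of clauses. Forgetting more gives it for two orders on one side and none on the other.

The next theorem shows that no larger gap is possible at bounded width. Its proof combines dynamic programming over the down-sets of a partial order, as in [3], with a bounded memory of recently placed vertices, as in Saxe's bandwidth algorithm [12]. The faults of a clause fall into two classes, and each class can be tested at one end of the clause's interval.

**Theorem 6.** *Given $G$, a partial order $\prec$ of width at most $w$, and integers $k\ge0$ and $d\ge1$, one can in time $N^{O(w^2(1+k/d))}$ either find an extension of cost at most $2k+w(d-1)$ or correctly report that $\mathrm{opt}(G,\prec)>k$.*

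*Proof.* Partition $\prec$ into $w$ chains, and let $X_1,\dots,X_w$ be their sequences of variables. *Mark* every $d$-th variable of each $X_i$, and put $\rho=\lceil k/d\rceil+1$.

In an extension, call a fault $x$ of $C$ *loose* if it has type 1 and no $x'\in C$ satisfies $x'\prec x$. Call every other fault *firm*. The firm faults are determined by the set of vertices preceding $C$. They are the variables $x\notin C$ that either precede $C$ and lie $\prec$-above a variable of $C$, or follow $C$ and occur in an earlier clause.

We build an extension from right to left. The *summary* of a suffix consists of:

- its vertex set $S$;
- for each $i$ and each of the first $\rho$ marked variables $y$ of $X_i\cap S$ (all of them if there are fewer), the set of vertices after $y$.

We call these variables $y$ *recorded*. A vertex may be prepended if it is $\prec$-maximal outside $S$ and passes the appropriate test.

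- **Prepending a clause $C$.** We require that $C$ has at most $k$ firm faults.
- **Prepending a variable $u$.** Consider each clause $C\in S$ with $u\in C$ and $C\setminus\{u\}\subseteq S$, so that $u$ becomes the first variable of $C$. Call $x\in (X_i\cap S)\setminus C$ *visible* if no variable of $C$ lies $\prec$-below $x$, and $x\preceq y$ for a recorded $y\in X_i$ that precedes $C$. We require that each such $C$ has at most $k$ visible variables in total.

Both tests, and the new summary, depend only on the old summary and the prepended vertex. A summary consists of at most $1+w\rho$ up-sets of $\prec$, and there are at most $(N+1)^w$ up-sets. A search in the digraph of summaries therefore finds, within the stated time, an extension that passes all tests if one exists.

Every visible variable is a loose fault. Hence an extension of cost at most $k$ passes all tests, and we may report $\mathrm{opt}(G,\prec)>k$ if the search fails.

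Conversely, take an extension that passes all tests, and a clause $C$. It has at most $k$ firm faults. If it has a loose fault, then its first variable $u$ precedes it. Let $S$ be the suffix after $u$. The loose faults of $C$ in $X_i$ form an initial segment of $X_i\cap S$. Indeed, if $x$ is loose and $x''\in X_i\cap S$ satisfies $x''\prec x$, then $u<x''<C$, and no variable of $C$ equals $x''$ or lies $\prec$-below it.

If this segment contained $\rho$ marked variables, at least $(\rho-1)d+1>k$ of its members would be visible. So it contains fewer, and all of them are recorded. Its invisible members are then consecutive unmarked variables, and there are at most $d-1$ of them. Summing over $i$, the clause has at most $k+w(d-1)$ loose faults. ∎

**Corollary 7.** *Fix $w\ge3$, consider partial orders of width at most $w$, and assume $\mathrm P\ne\mathrm{NP}$.*

*(a) Fix $k\ge1$. On inputs with $\mathrm{opt}(G,\prec)\le k$, an extension of cost at most $2k$ can be found in polynomial time. No polynomial algorithm always finds an ordering of cost at most $2k-1$, even if it may violate $\prec$.*

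*(b) For every fixed $0<\varepsilon\le1$, the optimum can be approximated in polynomial time within $2+\varepsilon$, but not within $2-\varepsilon$.*

*Proof.* The cost of an ordering is easy to compute, so the lower bounds follow from Theorem 5. For the algorithm in (a), take $d=1$. For (b), try $k=0,1,2,\dots$ with $d=1+\lfloor\varepsilon k/w\rfloor$. Each run takes time $N^{O(w^3/\varepsilon)}$. The first success has $k\le\mathrm{opt}(G,\prec)$ and cost at most $(2+\varepsilon)k$. ∎

The bound on the width cannot be dropped from (b). Bonnet [2] proves that pathwidth has no polynomial-time constant-factor approximation unless $\mathrm P=\mathrm{NP}$. This carries over to the empty partial order.

**Observation 8.** *Let $H$ be a nonempty graph without isolated vertices. Let $G$ have the vertices of $H$ as variables and the edges of $H$ as clauses. Then $\mathrm{opt}(G)=\mathrm{pw}(H)-1$.*

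*Proof.* Given an optimal path decomposition, assign each variable the interval of its bags, and each clause one bag that contains it. Lemma 2 gives $\mathrm{opt}(G)\le\mathrm{pw}(H)-1$.

Conversely, take an ordering of cost $k$. For each clause $C$, form the bag of variables that occur both in a clause $\le C$ and in a clause $\ge C$. These bags are a path decomposition of $H$. Let $D\ge C$ be a clause with least $\ell(D)$. Every $x$ in the bag of $C$ has $\ell(x)\le r(C)\le r(D)$ and $r(x)\ge\ell(D)$. By Observation 4(a), the bag has at most $|D|+k=k+2$ members. ∎

## 3 Merging Linear Orders Exactly

In Theorem 5 both the variables and the clauses are spread over two orders. For exact minimization, splitting the variables alone already causes hardness. The proof is in Section 5.

**Theorem 9.** *It is NP-complete to decide whether one order of the clauses and two orders that partition the variables can be merged into a $4$-interval ordering.*

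The following algorithms complement this bound. The first extends the greedy algorithm of [6], in the manner of Lawler's last-to-first scheduling rule [10]. The second uses the earliest-deadline rule [8] as a subroutine. The third uses 2-SAT, which has been applied to a different merging problem in [9].

**Theorem 10.** *An extension of minimum cost can be found in polynomial time in each of these cases:*

*(a) $\prec$ is linear on the variables and otherwise arbitrary;*

*(b) $\prec$ is linear on the clauses and has no other relations;*

*(c) $\prec$ has width at most two.*

*Proof.* Every cost lies between $0$ and $n$. It therefore suffices to find, for a given $k$, an extension of cost at most $k$ whenever one exists.

**(a)** Let the variables be $x_1\prec\dots\prec x_n$. For a down-set $J$ and a clause $C\in J$, let $f(C,J)$ be the number of faults of $C$ when the prefix ending in $C$ has vertex set $J$. This is well defined because the order of the variables is fixed. If $J\subseteq J'$ contain the same variables, then $f(C,J)\le f(C,J')$: the faults of type 1 agree, and more earlier clauses can only add faults of type 2.

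Start with $J=\mathtt{cla}\cup\mathtt{var}$, and repeat the following until $J$ is empty.

1. If some clause $C$ is $\prec$-maximal in $J$ and has $f(C,J)\le k$, remove it.
2. Otherwise, if some variable is $\prec$-maximal in $J$, remove it.
3. Otherwise, reject.

If the algorithm finishes, the reversed removal sequence is an extension of cost at most $k$.

Suppose that $\pi$ is an extension of cost at most $k$, and let $J_t$ be its longest prefix with exactly $t$ variables. We show that the algorithm does not reject, and that $J\subseteq J_t$ whenever $J$ has $t$ variables. The inclusion holds initially and is preserved by step 1.

Suppose step 1 does not apply. Let $v$ be the $\pi$-last vertex of $J$, and let $J'$ be the prefix of $\pi$ ending in $v$. Then $v$ is $\prec$-maximal in $J$, and $J\subseteq J'\subseteq J_t$. If $v$ were a clause, then $f(v,J)\le f(v,J')\le k$ and step 1 would apply. So $v=x_t$. Step 2 removes it and leaves a subset of $J_{t-1}$.

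**(b)** Let the clauses be $C_1\prec\dots\prec C_m$, and put $U_i=C_1\cup\dots\cup C_i$. We keep integers $a_1,\dots,a_m$, initially zero. Call an extension *admissible* if $e(C_i)\ge a_i$ for all $i$. The invariant is that every extension of cost at most $k$ is admissible.

A variable is *available at $t$* if $t>a_i$ for every clause $C_i$ containing it. The first $t$ variables of an admissible extension are all available at $t$.

One round works as follows. For $t=1,\dots,n$, choose as the $t$-th variable an unused variable available at $t$ whose first clause is earliest. Variables in no clause have lowest priority. If there is no candidate, fewer than $t$ variables are available at $t$. Then no admissible extension exists, and we reject.

Otherwise insert the clauses in their order, with $C_i$ after exactly $p_i=\max(a_1,\dots,a_i)$ variables. The resulting extension $\pi$ is admissible. If

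$$s_\pi(C_i)-a_i-|C_i|\le k\qquad\text{for all }i,$$

then $\pi$ has cost at most $k$ by Observation 4(b), and we output it. Otherwise we increase $a_i$ by one for an index that violates the inequality, and start a new round. An increase requires $a_i<s_\pi(C_i)\le n$, so there are at most $mn+1$ rounds.

To check the invariant, we claim that every admissible $\pi'$ has $s_{\pi'}(C_i)\ge s_\pi(C_i)$. Let $X_t$ and $X'_t$ be the sets of the first $t$ variables of $\pi$ and $\pi'$. At least $p_i$ variables precede $C_i$ in $\pi'$, and $s_\pi(C_i)=|U_i|+|X_{p_i}\setminus U_i|$. So it suffices to prove $|X'_{p_i}\setminus U_i|\ge|X_{p_i}\setminus U_i|$.

We may assume that the right side is positive. Let $t\le p_i$ be the last step at which a variable outside $U_i$ was chosen. By the priority rule, $X_t$ contains every variable of $U_i$ available at $t$. Hence $X'_t\cap U_i\subseteq X_t\cap U_i$, and

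$$|X'_{p_i}\setminus U_i|\ge|X'_t\setminus U_i|\ge|X_t\setminus U_i|=|X_{p_i}\setminus U_i|.$$

This proves the claim. For a violating index $i$, every extension of cost at most $k$ therefore has $e(C_i)\ge s_\pi(C_i)-|C_i|-k>a_i$. So the increase preserves the invariant.

**(c)** Partition $\prec$ into chains $u_1,u_2,\dots$ and $v_1,v_2,\dots$. Introduce Boolean unknowns $z_{ab}$, meaning $u_a<v_b$. The merges of the two chains correspond to the assignments that satisfy all implications $z_{ab}\to z_{a-1,b}$ and $z_{ab}\to z_{a,b+1}$. The other relations of $\prec$ fix some of the unknowns.

For a vertex $v$, let $j(v)$ be the number of vertices of the other chain that precede it. Each statement $j(v)\ge a$ is a literal or a constant. The set of vertices before $v$ is determined by $j(v)$ and grows with it. Thus $s(C)=\sigma_C(j(C))$, and the number of variables before $v$ is $\eta_v(j(v))$, for easily computed nondecreasing functions $\sigma_C$ and $\eta_v$.

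Moreover, $e(C)$ is the minimum of $\eta_v(j(v))$ as $v$ ranges over $C$ itself and its variables. By Observation 4(b) and monotonicity, $C$ has at most $k$ faults exactly when

$$j(C)<a\quad\text{or}\quad j(v)>b$$

holds for all such $v$ and all $a,b$ with $\sigma_C(a)-\eta_v(b)>|C|+k$. All these conditions form a 2-SAT instance of polynomial size. ∎

With Theorem 3, each of the three cases gives an algorithm for #SAT and weighted MaxSAT with running time $4^{\mathrm{opt}(G,\prec)}N^{O(1)}$. We also obtain a classification of exact merging.

**Corollary 11.** *Fix integers $\alpha,\beta,\gamma\ge0$ with $\alpha+\gamma\ge1$ and $\beta+\gamma\ge1$. Suppose the vertices are partitioned into $\alpha$ orders of variables, $\beta$ orders of clauses and $\gamma$ unrestricted orders, any of which may be empty. Merging them at minimum cost is polynomial if $\alpha+\gamma=1$ or $\alpha+\beta+\gamma\le2$. Otherwise it is NP-hard.*

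*Proof.* The polynomial cases are Theorem 10(a) and (c). In every other case we can choose one order that may hold clauses and two further orders that may hold variables, so Theorem 9 applies. ∎

## 4 Proof of Theorem 5

Let $\varphi$ have Boolean variables $\xi_1,\dots,\xi_q$ and $p$ clauses of three literals each. We call these clauses *triples*, to distinguish them from the clauses of $G$. Number the literal occurrences $\lambda_1,\dots,\lambda_{3p}$, so that triple $j$ is $\lambda_{3j-2}\vee\lambda_{3j-1}\vee\lambda_{3j}$.

Each occurrence $t$ gets a long clause $R_t$, its *reader*. The construction forces one reader of every triple to have $k$ faults near its left end. Of any two readers with complementary literals, one has $k$ faults near its right end. Avoiding $2k$ faults then amounts to satisfying $\varphi$.

**Construction.** Put $L=3p+2$. The variables are partitioned into the following blocks:

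- $B_t$ and $Y_t$ of size $6k$, and $Z_t$ of size $k$, for $0\le t\le L$;
- $H_j$ of size $6k$, for $1\le j\le p$;
- $A_\lambda$ of size $k$, for each of the $2q$ literals $\lambda$.

Let $A$ be the union of all $A_\lambda$, and let $A_{<i}$ be the union over the literals of $\xi_1,\dots,\xi_{i-1}$. Put $V_t=B_t\cup Y_t\cup Z_t$ for $0\le t\le L$, and $V_{L+1}=A$. A set whose index is out of range is empty. The clauses are

$$\begin{aligned}
P_t&=Y_{t-2}\cup V_{t-1}\cup V_t\cup Y_{t+1}\cup H_{\lceil (t-2)/3\rceil}\cup H_{\lceil t/3\rceil} &&(0\le t\le L+1),\\
T_t&=Z_t\cup Y_t\cup Y_{t+1}\cup H_{\lceil t/3\rceil} &&(0\le t\le L),\\
Q_j&=H_j &&(1\le j\le p),\\
R_t&=B_t\cup Y_t\cup\bigcup_{t<t'\le L}V_{t'}\cup\bigcup_{j\ge\lceil t/3\rceil}H_j\cup A_{<i}\cup A_{\lambda_t} &&(1\le t\le 3p).
\end{aligned}$$

In the last line, $\xi_i$ is the Boolean variable of $\lambda_t$. We call $i$ the *level* of $R_t$. Note that $H_j\subseteq P_t$ exactly when $3j-2\le t\le3j+2$.

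Fix an order inside each block, and an order of $A$. Sort the readers by level, breaking ties by index. The three linear orders are:

- **Variables:** $B_0,Y_0,B_1,Y_1,\dots,B_L,Y_L,A$, with $H_j$ inserted directly after $Y_{3j}$.
- **Clauses:** $Q_1,\dots,Q_p$, then the readers of negative literals.
- **Mixed:** $Z_0,T_0,P_0,\dots,Z_L,T_L,P_L$, then the readers of positive literals, then $P_{L+1}$.

**Lemma 12.** *We have $\mathrm{opt}(G,\prec)\le2k$. If $\varphi$ is satisfiable, then $\mathrm{opt}(G,\prec)\le k$.*

*Proof.* Take any truth assignment, and *select* one occurrence in each triple. The ordering starts with stages $0,\dots,L$, where stage $t$ is

$$\begin{cases}
B_t,\ Z_t,\ Y_t,\ Q_{\lceil t/3\rceil},\ T_t,\ P_t&\text{if $t$ is selected},\\
Z_t,\ T_t,\ B_t,\ Y_t,\ P_t&\text{otherwise}.
\end{cases}$$

Put $H_j$ between stages $3j$ and $3j+1$. After stage $L$, list the readers by level. Within a level, list those of the true literal first, and keep readers of the same literal in order of index. Finish with $A$ and then $P_{L+1}$. This ordering extends all three orders.

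The clauses of stages before $t$ contain only variables placed before stage $t$ and variables of $Y_t\cup H_{\lceil t/3\rceil}$. We use this to list all faults.

*The clause $Q_j$, placed in stage $t$.* It precedes all its variables, so it has no fault of type 1. It follows $Y_t$ and contains $H_{\lceil t/3\rceil}$, so it has none of type 2.

*The clause $T_t$.* Its first variable lies in $Z_t$. Between that variable and $T_t$ there are only variables of $Z_t\cup Y_t$. Any later variable that occurs in an earlier clause lies in $Y_t\cup H_{\lceil t/3\rceil}$. All of these belong to $T_t$, so it has no faults.

*The clause $P_t$.* Its first variable lies in $Y_{t-2}$, or in $V_0$ if $t\le1$. The variables from there up to $P_t$ lie in $Y_{t-2}\cup V_{t-1}\cup V_t$, or in a block $H_j$ with $3j\in\{t-2,t-1\}$. Any later variable that occurs in an earlier clause lies in $Y_{t+1}\cup H_{\lceil t/3\rceil}$. All of these belong to $P_t$, so it has no faults.

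*The reader $R_t$.* Its first variable lies in $B_t$. Its faults of type 1 are the $k$ variables of $Z_t$ if $t$ is selected, and there are none otherwise. Its faults of type 2 lie in $A_{\neg\lambda_t}$. They arise only if a reader of $\neg\lambda_t$ precedes it, which happens only if $\lambda_t$ is false.

The cost is thus at most $2k$. If the assignment satisfies $\varphi$, we select a true occurrence in each triple, and the cost is at most $k$. ∎

**Lemma 13.** *If some ordering of $G$, not necessarily an extension, has cost at most $2k-1$, then its cost is at least $k$ and $\varphi$ is satisfiable.*

*Proof.* Identify the vertices with their intervals from Observation 4. Write $u\lhd v$ if $r(u)<\ell(v)$. We use the standard fact that interval orders contain no $2+2$ [5], in the following form.

> $(\star)$ If $u\lhd v$, $u'$ meets $u$, and $v'$ meets $v$, then $\ell(u')<r(v')$. In particular, if $u'$ and $v'$ are disjoint, then $u'\lhd v'$.

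Indeed, $\ell(u')\le r(u)<\ell(v)\le r(v')$.

Three clauses have fewer than $6k$ faults in total. We can therefore choose:

- $b_t\in B_t$ disjoint from $P_{t-1}$, $P_{t+2}$ and $T_t$, as far as these exist;
- $y_t\in Y_t$ disjoint from the at most two clauses $Q_j$ with $3j-2\le t\le3j+1$;
- $h_j\in H_j$ disjoint from $P_{3j-3}$ and $P_{3j+3}$.

In each case the listed clauses contain no variable of the block, so only their faults have to be avoided.

*Step 1: the clauses $P_t$ run in one direction.* In the sequence

$$P_0,\ b_0,\ P_1,\ b_1,\ \dots,\ P_L,\ b_L,\ P_{L+1},$$

consecutive intervals meet, and intervals three places apart are disjoint. From now on we use only which intervals meet, so we may reflect the line and assume $P_0\lhd b_1$. Applying $(\star)$ repeatedly along the sequence gives

$$P_t\lhd b_{t+1}\qquad\text{and}\qquad b_t\lhd P_{t+2}\qquad(0\le t\le L-1).\tag{1}$$

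*Step 2: each $Q_j$ separates some $y_t$ from $y_{t+1}$.* The variable $h_j$ meets $P_{3j-1}$ and $P_{3j+1}$. Applying $(\star)$ to $b_{3j-3}\lhd P_{3j-1}$ and to $P_{3j+1}\lhd b_{3j+2}$ gives

$$P_{3j-3}\lhd h_j\lhd P_{3j+3}.$$

Now $y_{3j-2}$ meets $P_{3j-3}$, the clause $Q_j$ meets $h_j$, and $y_{3j+1}$ meets $P_{3j+3}$. Two more applications give

$$y_{3j-2}\lhd Q_j\lhd y_{3j+1}.$$

The variables $y_{3j-1}$ and $y_{3j}$ are also disjoint from $Q_j$. Hence some $t\in\{3j-2,3j-1,3j\}$ satisfies $y_t\lhd Q_j\lhd y_{t+1}$. Select one such $t$ for each $j$.

*Step 3: if $t$ is selected, every variable of $Z_t$ is a fault of $R_t$.* Since $y_t\in P_{t+2}$ and $y_{t+1}\in T_t$, we get from (1) that

$$r(b_t)<\ell(P_{t+2})\le r(y_t)<\ell(y_{t+1})\le r(T_t).$$

The intervals $b_t$ and $T_t$ are disjoint, so $b_t\lhd T_t$.

Let $z\in Z_t$. It meets $T_t$ and $P_t$, while $R_t$ meets $b_t$ and $b_{t+1}$. Applying $(\star)$ to $b_t\lhd T_t$ gives $\ell(R_t)<r(z)$. Applying it to $P_t\lhd b_{t+1}$ gives $\ell(z)<r(R_t)$. So $z$ meets $R_t$, and since $z\notin R_t$, it is a fault. In particular, the cost is at least $k$.

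*Step 4: the selected literals are consistent.* Suppose $t$ and $t'$ are selected and $\lambda_{t'}=\neg\lambda_t$. By symmetry, assume $r(R_{t'})\le r(R_t)$. Let $a\in A_{\lambda_{t'}}$. Since $a\in R_{t'}$, we have $\ell(a)\le r(R_t)$.

Also $b_{L-1}\in R_t$ and $a\in P_{L+1}$. Applying $(\star)$ to $b_{L-1}\lhd P_{L+1}$ gives $\ell(R_t)<r(a)$. So $a$ meets $R_t$, and since $a\notin R_t$, it is a fault.

With Step 3, all $2k$ variables of $Z_t\cup A_{\lambda_{t'}}$ are faults of $R_t$, a contradiction. Hence some assignment makes all selected literals true, and it satisfies $\varphi$. ∎

The construction takes polynomial time, and $\mathrm{opt}(G)\le\mathrm{opt}(G,\prec)$. Theorem 5 now follows from Lemmas 12 and 13.

## 5 Proof of Theorem 9

Membership in NP is clear. We reduce from 3-SAT, with $\varphi$, $\xi_i$ and $\lambda_t$ as in Section 4. All other names are defined afresh.

**Variables.** There is a variable $a_\lambda$ for each literal $\lambda$, and there are five variables $b,b',d_1,d_2,d_3$. Each triple $j$ has a gadget $\Gamma_j$, whose members we write without the index $j$. It consists of a variable $h$, blocks $U_1,U_2$ of size one, and blocks $U'_1,U'_2,X_1,X_2,X'_1,X'_2$ of size two. The two orders of variables are:

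- $a_{\xi_1},\dots,a_{\xi_q},b,d_1,d_2,d_3$, followed by $U_1,X_1,U_2,X_2,h$ for each gadget in turn;
- $a_{\neg\xi_1},\dots,a_{\neg\xi_q},b'$, followed by $U'_1,X'_1,U'_2,X'_2$ for each gadget in turn.

**Clauses.** The first clause $K_0$ consists of all $a_\lambda$ and $d_1,d_2,d_3$. It is followed, for $j=1,\dots,p$, by

$$K_j=X_1\cup X_2\cup X'_1\cup X'_2,\qquad Q_j=\{h\},\qquad R_{3j-2},\quad R_{3j-1},\quad R_{3j},$$

in this order, where the variables are those of $\Gamma_j$.

Let $t=3(j-1)+c$ with $c\in\{1,2,3\}$, and let $\xi_i$ be the Boolean variable of $\lambda_t$. To form the reader $R_t$, take $a_{\lambda_t}$, the variables $a_\lambda$ for all literals of $\xi_{i+1},\dots,\xi_q$, the variables $b,b',d_1,d_2,d_3$, and $\Gamma_1\cup\dots\cup\Gamma_j$. Then omit the following set $O_c$, whose blocks are those of $\Gamma_j$:

$$O_1=U_1\cup U_2\cup U'_1\cup U'_2,\qquad O_2=U_1\cup U_2\cup U'_1\cup\{d_1\},\qquad O_3=U_2\cup\{d_1,d_2,d_3\}.$$

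We distinguish three ways to begin a merge of $\Gamma_j$, which we call *heads*. The table counts the members of $O_c$ that lie in the head or in $\{d_1,d_2,d_3\}$.

| Head | Sequence | $O_1$ | $O_2$ | $O_3$ |
|---|---|---|---|---|
| 1 | $U'_1,X'_1,U'_2,X'_2$ | **4** | 3 | 3 |
| 2 | $U_1,X_1,U'_1,X'_1$ | 3 | **4** | 3 |
| 3 | $U_1,X_1,U_2,X_2$ | 2 | 3 | **4** |

**From an assignment to a merge.** Fix a satisfying assignment. Begin with $K_0$. For $i=1,\dots,q$, place the variable of the false literal of $\xi_i$ and then that of the true literal. Continue with $b,d_1,d_2,d_3,b'$.

For each $j$ in turn, choose $c$ such that the $c$-th literal of triple $j$ is true. Place $K_j$, head $c$, the clause $Q_j$, the three readers, and finally the rest of $\Gamma_j$ in any order compatible with the input.

The clauses $K_0,\dots,K_p$ have no faults, since each precedes its own variables and follows all variables of earlier clauses. The faults of $Q_j$ are the four variables of $K_j$ outside the head.

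A reader of triple $j$ has no fault of type 2. It contains $K_j\cup Q_j$, and it contains every variable of $\Gamma_j$ that occurs in an earlier reader, because $O_1\cap\Gamma_j\supseteq O_2\cap\Gamma_j\supseteq O_3\cap\Gamma_j$.

The faults of type 1 of $R_t$ are those counted in the table, together with $a_{\neg\lambda_t}$ if $\lambda_t$ is false. The only reader of the triple with entry 4 has a true literal. So the cost is at most 4.

**From a merge to an assignment.** Take a merge of cost at most 4. Declare a literal $\lambda$ true if $a_{\neg\lambda}<a_\lambda$. Since $K_0$ is the first clause, we have the following.

> $(\dagger)$ A variable of $K_0\setminus R_t$ that follows some variable of $R_t$ is a fault of $R_t$.

It has type 1 if it precedes $R_t$, and type 2 otherwise.

Fix $j$. Every variable of $K_j$ after $Q_j$ is a fault of $Q_j$. So at least four variables of $K_j$ precede $Q_j$, and they come from at least two of its blocks. There are three cases.

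- If one of them lies in $X'_2$, then $U'_1\cup U'_2$ precedes $Q_j$.
- If one of them lies in $X_2$, then $U_1\cup U_2$ precedes $Q_j$.
- Otherwise they come from $X_1$ and $X'_1$, and $U_1\cup U'_1$ precedes $Q_j$.

Thus, for some $c$, both $U$-blocks of head $c$ precede $Q_j$. Let $t=3(j-1)+c$.

Each variable of these two blocks follows $b$ or $b'$ and precedes $R_t$, so those in $O_c$ are faults of $R_t$. The variables of $O_c\cap\{d_1,d_2,d_3\}$ follow $b$, so they are faults by $(\dagger)$. By the table, this accounts for four faults.

Hence $a_{\neg\lambda_t}$ is not a fault of $R_t$. By $(\dagger)$ it precedes $a_{\lambda_t}$, so $\lambda_t$ is true. Every triple is therefore satisfied. ∎

## 6 Discussion

The merging theorem of [6] extends to any two orders, and to any partial order that is linear on the variables. At every fixed width from three on, the approximation threshold is two. The algorithm and the reduction locate the difficulty in the same place: the faults at each end of a clause can be controlled separately, while controlling their sum is NP-hard. Our lower bounds concern finding orderings. They make no claim about the hardness of satisfiability on $k$-interval formulas.

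Several questions remain.

- What is the approximation threshold for one order of clauses and two orders of variables? Theorem 9 and Corollary 7 place it between $5/4$ and $2$. For these inputs the case $k=0$ is polynomial by Theorem 6, and we have not settled $k\in\{1,2,3\}$.
- Can ratio exactly two be reached in polynomial time when the width is fixed and $k$ is unbounded?
- Must the width appear in the exponent of Theorem 6, or is some constant ratio achievable in time $f(w)\,N^{O(1)}$?
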